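\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ad}{Ad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}

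\begin{document}
\title[A nonabelian Toeplitz--Hausdorff theorem]
{A nonabelian Toeplitz--Hausdorff theorem and an eigenvalue characterization of the quaternionic numerical range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We attach a numerical range to every real matrix that commutes with an orthogonal representation of a compact connected Lie group. The groups $\mathrm U(1)$ and $\mathrm{Sp}(1)$ give the complex and the quaternionic numerical range. We prove that the part of this range over a Weyl chamber is always convex, and describe it by a complete system of eigenvalue inequalities. In particular, the numerical range of an arbitrary quaternionic matrix is given explicitly by the two largest eigenvalues of a Hermitian pencil. The convexity theorem extends to Hamiltonian manifolds.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Let $\F$ stand for the complex numbers $\C$ or the quaternions $\HH$. The numerical range and the numerical radius of $A\in\F^{n\times n}$ are
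\begin{equation*}
\W(A)=\{x^*Ax:\ x\in\F^n,\ \|x\|=1\},\qquad r(A)=\max\{|z|:\ z\in\W(A)\}.
\end{equation*}
For $\F=\C$ two facts are basic. The set $\W(A)$ is convex, by the Toeplitz--Hausdorff theorem, and its support function is the largest eigenvalue of the Hermitian part of $e^{-\theta\bi}A$.

For $\F=\HH$ the set $\W(A)$ is a union of similarity classes and need not be convex. It is determined by the \emph{upper bild}
\begin{equation*}
\rB^+(A)=\W(A)\cap\{a+b\bi:\ a\in\R,\ b\ge0\},
\end{equation*}
whose study goes back to Kippenhahn \cite{Kip51}. So and Thompson \cite{ST96} proved that $\rB^+(A)$ is convex; see \cite{Kum19,Car26} for later proofs. Friedland \cite{Fri23} gave semidefinite programs for $r(A)$ and its dual norm, and an eigenvalue formula for the supporting hyperplanes of $\W(A)$. His results concern the convex hull of $\W(A)$. The upper bild itself is in general not a complex numerical range \cite{Tho97}. It has been described for special classes, such as normal matrices \cite{STZ94} and matrices with real or complex entries \cite{CDM19,CDM20}. We know of no earlier formula for it that holds for all matrices.

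The upper half-plane is a Weyl chamber of the Lie algebra $\HH$. We show that, with this interpretation, both basic facts extend to every compact connected Lie group $G$. Let $G$ act orthogonally on a real Euclidean space $V\ne0$, and let $A$ be any linear operator on $V$ that commutes with $G$. Fix an invariant inner product $(\cdot,\cdot)$ on the Lie algebra $\fg$, and a closed Weyl chamber $\ft_+\subset\fg$. Define $h(x)\in\R$ and $\mu(x)\in\fg$ by
\begin{equation}\label{defhmu}
h(x)=\langle Ax,x\rangle,\qquad (\mu(x),\xi)=\langle Ax,\xi x\rangle\quad\text{for }\xi\in\fg.
\end{equation}
The \emph{$G$-numerical range} and the \emph{upper $G$-numerical range} of $A$ are
\begin{equation}\label{defWG}
\W_G(A)=\{(h(x),\mu(x)):\ \|x\|=1\},\qquad \W_G^+(A)=\W_G(A)\cap(\R\times\ft_+).
\end{equation}
For $\mathrm U(1)$ acting on $\C^n$ the set $\W_G^+(A)$ is the classical numerical range. For $\mathrm{Sp}(1)$ acting on $\HH^n$ it is the upper bild. If $V$ is a unitary representation of any $G$ and $A=\bi I$, it is the moment polytope of the projective space of $V$.

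The paper is arranged as follows. In \S\ref{sec:prel} we collect the facts about compact groups that we need. In \S\ref{sec:conv} we prove the first main result, Theorem \ref{thmconv}: \emph{the set $\W_G^+(A)$ is convex for all $G$, $V$ and $A$}. In \S\ref{sec:eig} we prove the second, Theorem \ref{thmeig}, which lists linear inequalities that define $\W_G^+(A)$. Their right-hand sides are eigenvalues of a symmetric pencil. An element of length $l$ of the Weyl group contributes the eigenvalue of index $2l+1$, subject to a condition from Schubert calculus.

In \S\ref{sec:mat} we specialize to matrices. Let $C(A)\in\C^{2n\times2n}$ be the complex representation of $A\in\HH^{n\times n}$, and let $\lambda_1(\theta)\ge\lambda_2(\theta)$ be the two largest eigenvalues of the Hermitian part of $e^{-\theta\bi}C(A)$. Theorem \ref{thmbild} states that a point $a+b\bi$ with $b\ge0$ belongs to $\W(A)$ if and only if
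\begin{equation}\label{bildform}
\begin{aligned}
a\cos\theta+b\sin\theta&\le\lambda_1(\theta),\\
a\cos\theta-b\sin\theta&\le\lambda_2(\theta)
\end{aligned}
\qquad\text{for all }\theta\in[0,\pi].
\end{equation}
In \S\ref{sec:ham} we extend the convexity theorem to Hamiltonian manifolds.

Our proofs use Kirwan's convexity and connectedness theorems. These do not apply directly, because the Hamiltonian flows of $\|x\|^2$ and $h(x)$ in general do not commute and generate a noncompact group. The new step is a dichotomy for each quadratic form in the pencil spanned by these two. If its flow is bounded, Kirwan's theorems apply to that one form. If its flow is unbounded, it yields a recession direction of the joint range. Deducing planar convexity from connected level sets is Hausdorff's idea, and it was used for adjoint orbits by Westwick \cite{Wes75} and Tam \cite{Tam02}. The use of Schubert varieties in \S\ref{sec:eig} follows Klyachko \cite{Kly98} and Berenstein--Sjamaar \cite{BS00}.

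\section{Compact groups and moment maps}\label{sec:prel}
The material of this section is standard. We include short proofs where sign conventions matter.

\subsection{Notation}\label{subsec:not}
Let $T\subset G$ be the maximal torus whose Lie algebra $\ft$ contains $\ft_+$. Denote by $\cW$ the Weyl group and by $l(w)$ the length of $w\in\cW$. The adjoint orbit of $\xi\in\fg$ meets $\ft_+$ in one point $\xi_+$, and
\begin{equation}\label{lip}
|\xi_+-\eta_+|\le|\xi-\eta|\quad\text{for }\xi,\eta\in\fg.
\end{equation}
For a map $\Phi$ with values in $\fg$ we write $\Phi_+(x)=\Phi(x)_+$. Eigenvalues of a symmetric operator are listed with multiplicity as $\lambda_1\ge\lambda_2\ge\cdots$, and $\lambda_0=+\infty$.

Write $A=H+S$, with $H$ symmetric and $S$ skew-symmetric. Both commute with $G$. As $\xi H$ is skew-symmetric for $\xi\in\fg$, the formulas \eqref{defhmu} become
\begin{equation*}
h(x)=\langle Hx,x\rangle,\qquad \mu_\xi(x):=(\mu(x),\xi)=\langle Sx,\xi x\rangle.
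\end{equation*}
We have $h(gx)=h(x)$ and $\mu(gx)=\Ad_g\mu(x)$. Hence $\W_G^+(A)$ is the image of the unit sphere under the continuous map $(h,\mu_+)$. Put $\nu(x)=\|x\|^2$ and
\begin{equation*}
\cC(A)=\{(\nu(x),h(x),\mu_+(x)):\ x\in V\}.
\end{equation*}
This is the cone over $\{1\}\times\W_G^+(A)$, and it is closed. For $\gamma\in\R$ and $\rho\in\ft$ define
\begin{equation}\label{pencil}
A(\gamma,\rho)=\gamma H-\rho S,\qquad\text{so that}\qquad \langle A(\gamma,\rho)x,x\rangle=\gamma h(x)+\mu_\rho(x).
\end{equation}
The operator $A(\gamma,\rho)$ is symmetric and commutes with $T$. It plays the role of the Hermitian part of $e^{-\theta\bi}A$.

\subsection{Moment maps}\label{subsec:mom}
Moment maps are assumed to be equivariant, and the empty set counts as connected. The following theorem is due to Kirwan for compact manifolds, see \cite{Kir84}. For the form stated here see \cite{LMTW98}.

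\begin{theorem}\label{kirwan}
Let a compact connected Lie group act on a connected symplectic manifold $M$ with a proper moment map $\Phi$. Then $\Phi_+(M)$ is convex, and it is a polytope if $M$ is compact. The fibers of $\Phi$, and hence those of $\Phi_+$, are connected.
\end{theorem}

\begin{lemma}\label{lemproj}
Let $\Theta$ be a proper continuous map from a manifold to a Euclidean space, with convex image and connected fibers. For every linear map $\pi$, the map $\pi\circ\Theta$ has convex image and connected fibers.
\end{lemma}
\begin{proof}
The image is clearly convex. A fiber of $\pi\circ\Theta$ is the preimage under $\Theta$ of a convex subset of the image of $\Theta$. It is mapped onto this connected set by a closed map with connected fibers, so it is connected.
\end{proof}

\subsection{Schubert varieties}\label{subsec:schub}
Let $G_\C$ be the complexification of $G$, and put $\hat\xi=-\bi\xi$ for $\xi\in\fg$. In a unitary representation $\hat\xi$ is Hermitian. A vector $v$ has weight $\beta\in\ft$ if $\hat\rho v=(\beta,\rho)v$ for all $\rho\in\ft$. Let $\cB\subset G_\C$ be the Borel subgroup that contains $T$ and corresponds to the negative roots. Identify $X=G/T$ with $G_\C/\cB$.

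The Schubert variety $X_w$ is the closure of $\cB w\cB/\cB$ in $X$. It is an irreducible projective variety of complex dimension $l(w)$. The classes $[X_u]$ of the Schubert varieties $X_u\subseteq X_w$ form a basis of the homology of $X_w$.

For $s\in\ft_+$ define a continuous map $\sigma_s$ from $\fg$ to the adjoint orbit of $s$ by
\begin{equation*}
\sigma_s(\xi)=\Ad_gs,\qquad\text{where } g\in G\text{ and } g\cB=\exp(\hat\xi)\cB.
\end{equation*}

\begin{lemma}\label{lemflow}
Let $s,\rho\in\ft_+$, $k\in G\cap\cB w\cB$ and $\xi=\Ad_k\rho$. The function $t\mapsto(\sigma_s(t\xi),\xi)$ is nonincreasing, and it tends to $(s,w\rho)$ as $t\to\infty$. Consequently,
\begin{equation}\label{schubineq}
(s,\Ad_g\rho)\ge(s,w\rho)\quad\text{whenever } gT\in X_w.
\end{equation}
\end{lemma}
\begin{proof}
Since $\sigma_s$ is linear in $s$, it suffices to prove monotonicity when $s$ is a dominant weight. Let $v$ be a lowest weight vector of weight $-s$ in an irreducible unitary representation. The line $\C v$ is $\cB$-stable, and therefore
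\begin{equation*}
(\sigma_s(t\xi),\xi)=-\frac12\frac{d}{dt}\log\|e^{t\hat\xi}v\|^2.
\end{equation*}
The logarithm is a convex function of $t$, which gives monotonicity.

To find the limit, write $k^{-1}\cB=bw^{-1}\cB$ with $b\in\cB$. As $t\to\infty$, the element $e^{t\hat\rho}be^{-t\hat\rho}$ converges to an element of the centralizer of $\rho$ in $G_\C$. The orbit of $w^{-1}\cB$ under this centralizer is its flag manifold, on which the centralizer of $\rho$ in $G$ is transitive. Hence
\begin{equation*}
e^{t\hat\xi}\cB=ke^{t\hat\rho}bw^{-1}\cB\longrightarrow kzw^{-1}\cB
\end{equation*}
for some $z\in G$ that fixes $\rho$. The limit in question is $(\Ad_{kz}w^{-1}s,\Ad_k\rho)=(s,w\rho)$. Comparing $t=0$ with $t=\infty$ gives \eqref{schubineq} on a dense subset of $X_w$, and so on $X_w$.
\end{proof}

\subsection{Euler classes}\label{subsec:euler}
A real representation $E$ of $T$ defines an orientable vector bundle $G\times_TE$ over $X$. Let $e(E)$ be its rational Euler class, defined up to sign, with $e(0)=1$. Then $e(E\oplus E')=\pm e(E)e(E')$.

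These classes are easy to evaluate. Suppose that $E\otimes\C$ has weights $\pm\beta_1,\ldots,\pm\beta_l$, and that $w=s_{i_1}\cdots s_{i_l}$ is a reduced word. By \cite{BGG73},
\begin{equation}\label{bgg}
\langle e(E),[X_w]\rangle=\pm\,\partial_{i_1}\cdots\partial_{i_l}(\beta_1\cdots\beta_l),\qquad \partial_ip=\frac{p-s_ip}{\alpha_i}.
\end{equation}
Here $\alpha_i$ are the simple roots, and weights are viewed as linear functions on $\ft$.

Let $\varphi$ be a $T$-invariant quadratic form on a real representation. Split the representation into invariant subspaces $E\oplus U$, with $\varphi$ positive definite on $E$ and $\varphi\le0$ on $U$. Put $e(\varphi)=e(E)$. Any invariant subspace on which $\varphi$ is positive definite projects injectively into $E$ along $U$, so it is isomorphic to a direct summand of $E$. Thus $e(\varphi)$ is well defined up to sign, and
\begin{equation}\label{divides}
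e(\varphi|_{V'})\ \text{ divides }\ e(\varphi)\quad\text{for every $T$-invariant subspace }V'.
\end{equation}

\section{Convexity of the upper numerical range}\label{sec:conv}
\subsection{A criterion for convexity}\label{subsec:crit}
\begin{lemma}\label{lemcrit}
Let $M$ be a topological space, and let $(\nu,h,m):M\to\R^2\times\ft$ be a continuous map with closed image $\cC$. Assume that $\nu$ is bounded below. For a linear functional $f$ on $\R^2$ put $F_f=(f(\nu,h),m)$. Let $\cE$ be a set of nonzero functionals that contains the nonzero multiples of the first coordinate and has the following properties.
\begin{enumerate}[(a)]
\item If $f\in\cE$, then $F_f$ has convex image and connected fibers.
\item If $0\ne f\notin\cE$ and $f(1,c)=0$, then $\cC+\tau(1,c,0)\subseteq\cC$ for all $\tau\ge0$.
\end{enumerate}
Then
\begin{equation}\label{critform}
\cC=\{(p,s)\in\R^2\times\ft:\ (f(p),s)\in F_f(M)\text{ for all }f\in\cE\}.
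\end{equation}
In particular, $\cC$ is convex.
\end{lemma}
\begin{proof}
Fix $s$ and consider the closed planar set $\cC_s=\{p:(p,s)\in\cC\}$. If $f\in\cE$, the intersection of $\cC_s$ with a line $f=\mathrm{const}$ is a continuous image of a fiber of $F_f$, so it is connected. If $0\ne f\notin\cE$, the line has a direction $(1,c)$, and the intersection is connected by (b). Thus $\cC_s$ meets every line in a connected set, that is, $\cC_s$ is convex.

The inclusion $\subseteq$ in \eqref{critform} is clear. Let $(p,s)\notin\cC$. We must find $f\in\cE$ with $(f(p),s)\notin F_f(M)$. If $\cC_s$ is empty, any $f\in\cE$ will do. Otherwise there is a functional $f_0$ with $f_0(p)<\inf_{\cC_s}f_0$. Put
\begin{equation*}
f(p_1,p_2)=f_0(p_1,p_2)+\varepsilon p_1.
\end{equation*}
As $\nu$ is bounded below, we still have $f(p)<\inf_{\cC_s}f$ for small $\varepsilon>0$. In particular $f\ne0$ and $(f(p),s)\notin F_f(M)$. Suppose that $f\notin\cE$. Then $f(1,c)=0$ for some $c$, and $\cC_s$ contains a ray of direction $(1,c)$. But $f_0(1,c)=-\varepsilon<0$, whereas $f_0$ is bounded below on $\cC_s$. Hence $f\in\cE$.

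By (a), the right-hand side of \eqref{critform} is an intersection of convex sets.
\end{proof}

\subsection{Invertible skew part}\label{subsec:inv}
In this subsection $S$ is invertible. Then $\omega(x,y)=\langle Sx,y\rangle$ is a $G$-invariant symplectic form, and $\mu_\xi(x)=\omega(x,\xi x)$. Let $q(x)=\langle Qx,x\rangle$ be a $G$-invariant quadratic form, with $Q$ symmetric. Set $L_q=-S^{-1}Q$. Then
\begin{equation*}
\omega(x,L_qy)=\langle x,Qy\rangle
\end{equation*}
is symmetric in $x$ and $y$. Hence the flow $e^{tL_q}$ preserves $\omega$. It commutes with $G$ and with $L_q$, so it also preserves $\mu$ and $q$.

Call $q$ \emph{elliptic} if $\{e^{tL_q}:t\in\R\}$ is bounded. The form $\nu$ is elliptic, since its flow preserves $\nu$.

\begin{lemma}\label{lemell}
Let $q$ be elliptic.
\begin{enumerate}[(a)]
\item There is a complex structure $J$ on $V$, commuting with $G$ and $L_q$, such that $\langle x,y\rangle_J=\omega(x,Jy)$ is a $J$-invariant inner product.
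\item The map $(q,\mu_+):V\to\R\times\ft_+$ has connected fibers. Its image $\Delta_q$ is a convex polyhedral cone, and in particular is closed.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The closure of the flow is a torus $T'$ that commutes with $G$ and preserves $\omega$. Choose a $G\times T'$-invariant inner product. Let $S_0$ be the skew-symmetric operator that represents $\omega$ in this inner product, and take $J=S_0(-S_0^2)^{-1/2}$.

(b) The group $G\times T'$ acts unitarily on $(V,J)$. Let $\mu'(x)$ be the functional $\eta\mapsto\omega(x,\eta x)$ on the Lie algebra of $T'$. Then $(\mu(x),\mu'(x))/\|x\|_J^2$ is the moment map of the complex projective space of $(V,J)$, for a multiple of the Fubini--Study form. Apply Theorem \ref{kirwan} to this compact manifold, and consider the proper map
\begin{equation*}
\Theta(x)=(\|x\|_J^2,\ \mu_+(x),\ \mu'(x)),\qquad x\in V.
\end{equation*}
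Its image is the cone over a convex polytope. Each nonempty fiber is either $\{0\}$ or a circle bundle over a connected set. Since $q(x)=\mu'(x)(L_q)$, the map $(q,\mu_+)$ is the composition of $\Theta$ with a linear map. So its image is a polyhedral cone, and its fibers are connected by Lemma \ref{lemproj}.
\end{proof}

\begin{lemma}\label{lemnonell}
If $q=c\nu-h$ is not elliptic, then
\begin{equation}\label{recess}
\cC(A)+\tau(1,c,0)\subseteq\cC(A)\quad\text{for all }\tau\ge0.
\end{equation}
\end{lemma}
\begin{proof}
The vectors with a bounded orbit under $e^{tL_q}$ form a proper subspace of $V$. Let $x$ lie outside it. By continuity, the orbit of $x$ contains a point $y$ with $\nu(y)=\nu(x)+\tau$. Since $q(y)=q(x)$, we get $h(y)=h(x)+c\tau$. Also $\mu(y)=\mu(x)$. Therefore
\begin{equation*}
(\nu(x),h(x),\mu_+(x))+\tau(1,c,0)\in\cC(A).
\end{equation*}
This holds for a dense set of $x$. As $\cC(A)$ is closed, it holds for all $x$.
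\end{proof}

\subsection{Singular skew part}\label{subsec:sing}
\begin{lemma}\label{lemsing}
Suppose that $S$ is singular. There are an orthogonal representation $\tilde V\supset V$ of $G$ and operators $A_\varepsilon$ on $\tilde V$, $\varepsilon>0$, commuting with $G$, such that:
\begin{enumerate}[(a)]
\item The skew part of $A_\varepsilon$ is invertible, and the compression of $A_\varepsilon$ to $V$ is $A$.
\item $\W_G^+(A_\varepsilon)\to\W_G^+(A)$ in the Hausdorff metric as $\varepsilon\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_0=\ker S$. We first find a number $c$ that satisfies \eqref{recess}.

Suppose that the space $V^G$ of fixed vectors is nonzero. Both $V^G$ and its orthogonal complement $V'$ are invariant under $A$, and $\mu$ does not depend on the component in $V^G$. Hence $\cC(A)=\cC(A|_{V^G})+\cC(A|_{V'})$. The first summand is the convex cone over $\{1\}\times I\times\{0\}$, where $I$ is the interval between the extreme eigenvalues of $H|_{V^G}$. Any $c\in I$ satisfies \eqref{recess}.

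Suppose now that $V^G=0$. As $G$ is connected and $V_0$ is a nonzero invariant subspace, $\dim V_0\ge2$. Choose a plane in $V_0$, and let $c$ be the mean of the two eigenvalues of the compression of $H$ to it. In suitable coordinates on this plane, the form $q=c\nu-h$ equals $\kappa v_1v_2$ with $\kappa\in\{0,1\}$. Fix $x\in V$. For $v$ in the plane we have $\mu(x+v)=\mu(x)$, and the equation $q(x+v)=q(x)$ reads
\begin{equation*}
\kappa v_1v_2+a_1v_1+a_2v_2=0
\end{equation*}
for some $a_1,a_2\in\R$. The solution set is a hyperbola, a pair of lines, a line or the whole plane. In each case the connected component of $v=0$ is unbounded. So it contains a point with $\nu(x+v)=\nu(x)+\tau$, which proves \eqref{recess}.

Let $P$ be the orthogonal projection of $V$ onto $V_0$. On $\tilde V=V\oplus V_0$ define
\begin{equation*}
A_\varepsilon(x,y)=(Ax-\varepsilon y,\ \varepsilon Px+cy),\qquad\varepsilon\ge0.
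\end{equation*}
The skew part is $(x,y)\mapsto(Sx-\varepsilon y,\varepsilon Px)$. It is injective for $\varepsilon>0$, because the range of $S$ is orthogonal to $V_0$. This gives (a). By \eqref{recess},
\begin{equation*}
\cC(A_0)=\cC(A)+\R_{\ge0}(1,c,0)=\cC(A).
\end{equation*}
By \eqref{lip}, the maps $(h,\mu_+)$ of $A_\varepsilon$ converge to that of $A_0$ uniformly on the unit sphere of $\tilde V$. This gives (b).
\end{proof}

\subsection{The convexity theorem}\label{subsec:thm}
\begin{theorem}\label{thmconv}
Let a compact connected Lie group $G$ act orthogonally on a real Euclidean space $V$, and let $A$ be a linear operator on $V$ that commutes with $G$. Then $\W_G^+(A)$ is a compact convex set.
\end{theorem}
\begin{proof}
Compactness was noted in \S\ref{subsec:not}. Suppose that $S$ is invertible. Let $\cE$ consist of the nonzero functionals $f$ for which $f(\nu,h)$ is elliptic. Lemmas \ref{lemell} and \ref{lemnonell} verify the hypotheses of Lemma \ref{lemcrit} for $M=V$ and $m=\mu_+$. Hence $\cC(A)$ is convex, and so is its section $\W_G^+(A)$. If $S$ is singular, then by Lemma \ref{lemsing} the set $\W_G^+(A)$ is a Hausdorff limit of compact convex sets.
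\end{proof}

Convexity persists in an inner product space of infinite dimension, provided that each orbit of $G$ spans a finite-dimensional subspace. Indeed, given two unit vectors, compress $A$ to the span of their orbits.

\section{The eigenvalue characterization}\label{sec:eig}
\subsection{The inequalities}\label{subsec:ineq}
Recall the pencil $A(\gamma,\rho)$ from \eqref{pencil}.

\begin{definition}\label{defadm}
Let $\gamma\in\R$, $\rho\in\ft_+$ and $w\in\cW$, and put $l=l(w)$. The triple $(\gamma,\rho,w)$ is \emph{admissible} if
\begin{equation*}
2l<\dim V,\qquad\lambda_{2l}(A(\gamma,\rho))>\lambda_{2l+1}(A(\gamma,\rho)),\qquad\langle e(E),[X_w]\rangle\ne0.
\end{equation*}
Here $E$ is the $T$-invariant subspace spanned by the eigenvectors of the $2l$ largest eigenvalues of $A(\gamma,\rho)$.
\end{definition}

The last condition depends only on the weights of $E$, and can be checked by \eqref{bgg}. Every triple with $w=1$ is admissible.

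\begin{theorem}\label{thmeig}
Let $G$, $V$ and $A$ be as in Theorem \ref{thmconv}. A point $(a,s)\in\R\times\ft_+$ belongs to $\W_G(A)$ if and only if
\begin{equation}\label{maineq}
\gamma a+(s,w\rho)\le\lambda_{2l(w)+1}(A(\gamma,\rho))
\end{equation}
for every admissible triple $(\gamma,\rho,w)$.
\end{theorem}

The proof is given in \S\ref{subsec:proof}.

\subsection{One elliptic form}\label{subsec:one}
The next proposition is a version of the known description of moment cones \cite{BS00,Res10,VW17}. We prove it directly, because the flow of $q$ need not be periodic. The argument is that of the Hilbert--Mumford criterion.

\begin{proposition}\label{propsep}
Let $S$ be invertible and $q$ elliptic. Suppose that $(p,s)\in\R\times\ft_+$ does not lie in $\Delta_q$. Then there are $b\in\R$, $\rho\in\ft_+$ and $w\in\cW$ such that
\begin{equation*}
bp+(s,w\rho)>0\qquad\text{and}\qquad e(bq+\mu_\rho)|_{X_w}\ne0.
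\end{equation*}
\end{proposition}
\begin{proof}
Give $V$ the complex structure $J$ of Lemma \ref{lemell}, so that $G_\C$ acts on $V$. For $\Xi=(b,\xi)\in\R\times\fg$ put $N_\Xi=-J(bL_q+\xi)$. This operator is Hermitian on $(V,J)$, and
\begin{equation*}
\langle N_\Xi x,x\rangle_J=bq(x)+\mu_\xi(x).
\end{equation*}
Let $U(b,\xi)$ be the sum of its eigenspaces with nonpositive eigenvalues. Then $U(b,\Ad_k\rho)=kU(b,\rho)$ for $k\in G$.

The operators $N_{(b,\rho)}$ with $\rho\in\ft$ commute with each other, so there are only finitely many subspaces $U(b,\rho)$. For $\rho\in\ft_+$ the subspace $U(b,\rho)$ is $\cB$-stable. Indeed, $N_{(b,\rho)}=-bJL_q+\hat\rho$, the first term commutes with $G_\C$, and a root vector of a negative root $\alpha$ shifts eigenvalues by $(\alpha,\rho)\le0$.

\emph{Step 1.} Let $\delta>0$ be the distance from $(p,s)$ to the closed set $\Delta_q$. Fix $x\in V$ and define a continuous map $\Psi$ of $\R\times\fg$ into itself by
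\begin{equation*}
\Psi(\Xi)=\big(q(e^{N_\Xi}x)-p,\ \ \mu(e^{N_\Xi}x)-\sigma_s(\xi)\big),\qquad\Xi=(b,\xi).
\end{equation*}
By \eqref{lip}, $|\Psi|\ge\delta$ everywhere. For fixed $\Xi$ consider
\begin{equation}\label{slope}
(\Psi(t\Xi),\Xi)=\langle N_\Xi e^{2tN_\Xi}x,x\rangle_J-bp-(\sigma_s(t\xi),\xi).
\end{equation}
The first term on the right is nondecreasing in $t$. As $t\to\infty$, it tends to $0$ if $x\in U(b,\xi)$, and to $+\infty$ otherwise. By Lemma \ref{lemflow}, the whole expression \eqref{slope} is nondecreasing in $t$.

For each positive integer $j$, apply Brouwer's fixed point theorem to the map $-j\Psi/|\Psi|$ on the ball of radius $j$. We obtain a unit vector $\Xi_j$ with
\begin{equation*}
(\Psi(j\Xi_j),\Xi_j)=-|\Psi(j\Xi_j)|\le-\delta.
\end{equation*}
By monotonicity, $(\Psi(t\Xi_j),\Xi_j)\le-\delta$ for $0\le t\le j$. A limit point $\Xi=(b,\xi)$ of the $\Xi_j$ satisfies the same inequality for all $t\ge0$. Write $\xi=\Ad_k\rho$ with $\rho\in\ft_+$ and $k\in G\cap\cB w\cB$. Letting $t\to\infty$ in \eqref{slope} and using Lemma \ref{lemflow}, we get
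\begin{equation}\label{destab}
x\in kU(b,\rho),\qquad kT\in X_w,\qquad bp+(s,w\rho)\ge\delta.
\end{equation}

\emph{Step 2.} For a $\cB$-stable subspace $U$ let
\begin{equation*}
Z(U,w)=\{(g\cB,x)\in X_w\times V:\ x\in gU\}.
\end{equation*}
This is an algebraic vector bundle over $X_w$. As $X_w$ is projective, the projection of $Z(U,w)$ to $V$ is Zariski closed. By Step 1, the space $V$ is covered by finitely many of these projections, each coming from a triple $(b,\rho,w)$ with $bp+(s,w\rho)\ge\delta$. Since $V$ is irreducible, one of them is all of $V$. Fix this triple and put $U=U(b,\rho)$.

Consider the quotient bundle $\cQ=G_\C\times_\cB(V/U)$ over $X$, of complex rank $d$. Each $x\in V$ defines a section of $\cQ$, whose zero set in $X_w$ is the fiber of $Z(U,w)\to V$ over $x$. The variety $Z(U,w)$ is irreducible of dimension $l(w)+\dim_\C V-d$, and it maps onto $V$. So for general $x$ this zero set is nonempty and of pure dimension $l(w)-d$. With positive multiplicities it represents $c_d(\cQ)\cap[X_w]$, by \cite[Proposition 14.1]{Ful98}. A nonzero effective cycle has positive degree in a projective embedding. Hence $c_d(\cQ)|_{X_w}\ne0$ in rational cohomology.

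Finally, as a representation of $T$, the space $V/U$ is the sum of the positive eigenspaces of $N_{(b,\rho)}$. Thus $c_d(\cQ)=\pm e(bq+\mu_\rho)$.
\end{proof}

\subsection{Proof of Theorem \ref{thmeig}}\label{subsec:proof}
Suppose that $(a,s)=(h(x),\mu(x))$ with $\|x\|=1$, and let $(\gamma,\rho,w)$ be admissible. Let $P_E$ be the orthogonal projection onto the subspace $E$ of Definition \ref{defadm}. The map $g\mapsto P_Eg^{-1}x$ defines a section of $G\times_TE$. As $\langle e(E),[X_w]\rangle\ne0$, this section vanishes at some point $gT\in X_w$. So the unit vector $y=g^{-1}x$ is orthogonal to $E$. By \eqref{pencil} and \eqref{schubineq},
\begin{equation*}
\lambda_{2l(w)+1}(A(\gamma,\rho))\ge\langle A(\gamma,\rho)y,y\rangle=\gamma a+(s,\Ad_g\rho)\ge\gamma a+(s,w\rho).
\end{equation*}

Conversely, suppose that $(a,s)\notin\W_G^+(A)$. If $S$ is invertible, let $\tilde A=A$. Otherwise let $\tilde A=A_\varepsilon$ be as in Lemma \ref{lemsing}, with $\varepsilon$ so small that $(a,s)\notin\W_G^+(\tilde A)$. The maps $\nu,h,\mu$ of $\tilde A$ extend those of $A$, and we denote them by the same letters.

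By \eqref{critform} for $\tilde A$, there is an elliptic form $q=f_1\nu+f_2h$ with $(f_1+f_2a,s)\notin\Delta_q$. Let $b,\rho,w$ be given by Proposition \ref{propsep}, and put $\gamma=bf_2$ and $c=-bf_1$. Then
\begin{equation}\label{viol}
\gamma a+(s,w\rho)>c.
\end{equation}
The restriction of $bq+\mu_\rho$ to $V$ is the quadratic form of $A(\gamma,\rho)-cI$. Let $E\subseteq V$ be the sum of the eigenspaces of $A(\gamma,\rho)$ with eigenvalues greater than $c$. By \eqref{divides}, $e(E)|_{X_w}\ne0$. Hence $\langle e(E),[X_u]\rangle\ne0$ for some $X_u\subseteq X_w$, and $\dim E=2l(u)$. We have $E\ne V$, because the bundle $G\times_TV$ is trivial. It follows that
\begin{equation*}
\lambda_{2l(u)}(A(\gamma,\rho))>c\ge\lambda_{2l(u)+1}(A(\gamma,\rho)),
\end{equation*}
so the triple $(\gamma,\rho,u)$ is admissible. Since $uT\in X_w$, inequality \eqref{schubineq} gives $(s,u\rho)\ge(s,w\rho)$. By \eqref{viol}, this triple violates \eqref{maineq}.\qed

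\section{Quaternionic matrices and compressions}\label{sec:mat}
\subsection{The upper bild}\label{subsec:bild}
Let $A=A_1+A_2\bj\in\HH^{n\times n}$, with $A_1,A_2\in\C^{n\times n}$. Put
\begin{equation*}
C(A)=\begin{bmatrix}A_1&A_2\\-\bar A_2&\bar A_1\end{bmatrix}=C_1+C_2\bi,\qquad\lambda_j(\theta)=\lambda_j(\cos\theta\,C_1+\sin\theta\,C_2),
\end{equation*}
where $C_1$ and $C_2$ are Hermitian of order $2n$.

\begin{theorem}\label{thmbild}
Let $A\in\HH^{n\times n}$. A quaternion with real part $a$ and imaginary part of length $b$ belongs to $\W(A)$ if and only if the inequalities \eqref{bildform} hold. In particular, $\W(A)$ is determined by the polynomial $\det(t_0I+t_1C_1+t_2C_2)$.
\end{theorem}
\begin{proof}
Let $G=\mathrm{Sp}(1)$ act on $V=\HH^n$ by $x\mapsto x\bar g$, and let $\langle x,y\rangle=\Re\,y^*x$. Then $\fg$ is the space of imaginary quaternions, and we take $\ft_+=\R_{\ge0}\bi$. By \eqref{defhmu}, $h(x)+\mu(x)=\overline{x^*Ax}$. Every quaternion is similar to its conjugate, so $\W_G(A)=\W(A)$ and $\W_G^+(A)=\rB^+(A)$.

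Write $x=u-\bj v$ with $u,v\in\C^n$. In the coordinates $(u,v)$ the operator $A$ has the matrix $C(A)$, and $A(\gamma,\tau\bi)$ is $\gamma C_1-\tau C_2$ viewed as a real operator. The substitution $x\mapsto x\bj$ shows that its eigenvalues are even functions of $\tau$. Passing to the real operator doubles all multiplicities. Therefore the first and third eigenvalues of $A(\cos\theta,\bi\sin\theta)$ are $\lambda_1(\theta)$ and $\lambda_2(\theta)$.

Apply Theorem \ref{thmeig}. By homogeneity it suffices to take $(\gamma,\rho)=(\cos\theta,\bi\sin\theta)$ with $\theta\in[0,\pi]$. The element $w=1$ gives the first inequality in \eqref{bildform}. The other element of $\cW$ has length one, acts by $\rho\mapsto-\rho$, and has $X_w=X=S^2$. If $\lambda_1(\theta)>\lambda_2(\theta)$, then $E$ is a complex line and $G\times_TE$ is the Hopf bundle, with Euler number $\pm1$. So the triple is admissible and gives the second inequality. If $\lambda_1(\theta)=\lambda_2(\theta)$, the triple is not admissible, and the second inequality follows from the first.
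\end{proof}

For example, let $A=\diag(1+\bi,-1+\bi)$. The first inequalities in \eqref{bildform} give the rectangle $|a|\le1$, $0\le b\le1$. Here $\lambda_2(\theta)=\big||\cos\theta|-\sin\theta\big|$, and the second inequalities cut the rectangle down to the triangle $|a|\le b\le1$.

By Li and Sze \cite{LS08}, the rank-two numerical range of $C(A)$ consists of the $z\in\C$ with $\Re(e^{-\theta\bi}z)\le\lambda_2(\theta)$ for all $\theta$. Setting $b=0$ in \eqref{bildform}, we see that this set and $\W(A)$ have the same real points.

\subsection{Compressions}\label{subsec:comp}
The theorems of Toeplitz--Hausdorff and So--Thompson are the cases $k=1$ of the following statement.

\begin{corollary}\label{corcomp}
Let $\F\in\{\R,\C,\HH\}$, $A\in\F^{n\times n}$ and $k\ge1$. For $Y\in\F^{n\times k}$ put $K(Y)=\frac12Y^*(A-A^*)Y$. Let $s(Y)\in\R^k$ list in nonincreasing order the eigenvalues of $-\bi K(Y)$ if $\F=\C$, and the singular values of $K(Y)$ otherwise. Then the set
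\begin{equation*}
\{(\Re\tr Y^*AY,\ s(Y)):\ Y\in\F^{n\times k},\ \tr Y^*Y=1\}
\end{equation*}
is convex.
\end{corollary}
\begin{proof}
Let $G=\mathrm{SO}(k)$, $\mathrm U(k)$ or $\mathrm{Sp}(k)$ act on $\F^{n\times k}$ by $Y\mapsto Yg^*$. Apply Theorem \ref{thmconv} to the operator $Y\mapsto A^*Y$, for which $\mu(Y)=K(Y)$. The vector $s(Y)$ is a linear function of $K(Y)_+$, except when $\F=\R$ and $k$ is even. In that case the last coordinate of $K(Y)_+$ carries a sign, which is reversed when $Y$ is multiplied by a reflection. So the set in question is a linear image of the intersection of the upper $G$-numerical range with a half-space.
\end{proof}

The normalization cannot be replaced by $Y^*Y=I_k$. Take $\F=\C$, $k=2$ and $A=\diag(1+\bi,0,-\bi)$. For an isometry $Y$, let $v$ be a unit vector orthogonal to its range. The pair $s(Y)$ ranges over $[0,1]\times[-1,0]$, and
\begin{equation*}
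\Re\tr Y^*AY=1-|v_1|^2=1-\tfrac12(1-s_1)(1-s_2).
\end{equation*}
The resulting set is a saddle. Nor can a further invariant quadratic form be added to $h$ in Theorem \ref{thmconv}: for $G=\mathrm U(1)$ and $V=\C^2$, the joint numerical range of the three Pauli matrices is a sphere.

\subsection{The numerical radius}\label{subsec:rad}
The semidefinite characterization of the quaternionic numerical radius in \cite{Fri23} also extends to every $G$. It involves only the largest eigenvalue. Let $r_G(A)$ be the largest Euclidean norm of a point of $\W_G(A)$. Let $D$ be the operator on $V\otimes\C$ that multiplies the weight space of $\beta$ by $|\beta|$.

\begin{proposition}\label{proprad}
The number $r_G(A)$ is the complex numerical radius of $A'=H+DS$. Hence
\begin{equation*}
r_G(A)=\min\Big\{a:\ \begin{bmatrix}aI+Z&A'\\(A')^*&aI-Z\end{bmatrix}\succeq0\text{ for some Hermitian }Z\Big\}.
\end{equation*}
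\end{proposition}
\begin{proof}
By invariance, $r_G(A)$ is the maximum of $\lambda_1(A(\gamma,\rho))$ over $\gamma\in\R$ and $\rho\in\ft$ with $\gamma^2+|\rho|^2\le1$. On the weight space of $\beta$ we have $A(\gamma,\rho)=\gamma H-(\beta,\rho)\bi S$. These are exactly the operators $\gamma H-\tau|\beta|\bi S$ with $\gamma^2+\tau^2\le1$. The maximum of their largest eigenvalue is the numerical radius of $H+|\beta|S$ on that weight space. Maximizing over $\beta$ gives $r(A')$. The displayed formula is Ando's characterization of $r(A')$ \cite{And73}, in the form quoted in \cite{Fri23}.
\end{proof}

For $G=\mathrm{Sp}(1)$ acting on $\HH^n$ we have $D=I$, and we recover the equality $r(A)=r(C(A))$ of \cite{Kum19}.

\section{A Toeplitz--Hausdorff theorem for Hamiltonian manifolds}\label{sec:ham}
The dichotomy of \S\ref{sec:conv} does not require a linear action. Let $G'$ be the product of a torus and a connected semisimple Lie group with finite center. We do not assume that $G'$ is compact. In contrast to Weinstein's convexity theorem for noncompact groups \cite{Wei01}, we also do not assume that it acts properly.

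\begin{theorem}\label{thmham}
Let $G\times G'$ act on a connected symplectic manifold $M$ with moment map $(\mu,\mu')$. Let $\nu$ and $h$ be two components of $\mu'$, and assume that $\nu$ is proper and bounded below. Then
\begin{equation*}
\cC=\{(\nu(x),h(x),\mu_+(x)):\ x\in M\}
\end{equation*}
is closed and convex.
\end{theorem}
\begin{proof}
The set $\cC$ is closed because $\nu$ is proper. We may discard the simple factors and the subtorus of $G'$ that act trivially, since this changes $\nu$ and $h$ only by constants. Then every nonzero element of the Lie algebra $\fg'$ has a nonzero vector field. We identify elements of $\fg'$ with their Hamiltonians. Call $q\in\fg'$ elliptic if $\exp(\R q)$ is relatively compact in $G'$.

We claim that $q$ is elliptic if all points of some nonempty open set $O\subseteq M$ have relatively compact orbits under $\exp(\R q)$. The elements of $\fg'$ whose vector fields vanish on $O$ form an ideal. A nonzero ideal is central or contains a simple factor, so it contains a nonzero elliptic element. The vector field of an elliptic element is a Killing field of some Riemannian metric. If it vanishes on $O$, it vanishes on the connected manifold $M$. Hence the ideal is zero. In particular, no nonzero Hamiltonian in $\fg'$ vanishes on $O$, so $\mu'(O)$ spans the dual of $\fg'$. By equivariance, all points of $\mu'(O)$ have bounded orbits under $\exp(\R q)$. Thus $\Ad(\exp(\R q))$ is bounded. The adjoint representation of $G'$ has closed image and compact kernel, and the claim follows.

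The orbits of $\nu$ lie in its compact level sets, so $\nu$ is elliptic. We now verify the hypotheses of Lemma \ref{lemcrit}, with $\cE$ the set of nonzero $f$ for which $f(\nu,h)$ is elliptic.

Let $q$ be elliptic. It lies in the Lie algebra of a maximal compact torus $T'$ of $G'$. All such tori are conjugate, so this Lie algebra also contains a conjugate of $\nu$, which is a proper function. Hence the moment map of $G\times T'$ is proper. By Theorem \ref{kirwan} and Lemma \ref{lemproj}, the map $(q,\mu_+)$ has convex image and connected fibers.

Let $q=c\nu-h$ be nonelliptic. By the claim, the points whose orbits are not relatively compact are dense in $M$. Along such an orbit $q$ and $\mu$ are constant, while $\nu$ is unbounded above. The proof of Lemma \ref{lemnonell} gives $\cC+\tau(1,c,0)\subseteq\cC$ for $\tau\ge0$. Lemma \ref{lemcrit} completes the proof.
\end{proof}

For trivial $G'$ this is Kirwan's theorem, which we used in the proof. For trivial $G$ and an adjoint orbit of a compact group $G'$, it is the theorem of Westwick \cite{Wes75} and Tam \cite{Tam02}. An analog of Westwick's theorem for indefinite unitary groups appears in \cite{NBP}. For $G'=\mathrm{Sp}(2n,\R)$ and real symmetric matrices $P\succ0$, $Q_1\succ0$ and $Q_2$ of order $2n$, the theorem gives the convexity of
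\begin{equation*}
\{(\tr Q_1RPR^\top,\ \tr Q_2RPR^\top):\ R\in\mathrm{Sp}(2n,\R)\}.
\end{equation*}

We do not know whether the cone $\cC(A)$ remains convex for all $G$ and $V$ when $\nu$ is replaced by an arbitrary, possibly indefinite, invariant quadratic form.

\end{document}
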